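# A compactness criterion for an exact variant of Farkas' Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask over which linearly ordered rings every unsolvable system of linear inequalities has a finite, algorithmically checkable certificate of unsolvability. Let $R$ be a finitely generated orderable domain of transcendence degree at least four. We prove that such certificates exist under every algebraic ordering of $R$ (an ordering induced by iterated algebraic Puiseux series) iff the non-singular real points of the variety of $R$ form a bounded set. Boundedness is sufficient in every dimension. We also show that $\mathbb Z[x_1,\dots,x_n]$ has such certificates under every computable ordering iff $n\le1$. Finally, over a certain finitely generated subring of the lexicographically ordered ring $\mathbb Z[x,t]$, one equation in two non-negative unknowns is already undecidable.

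*Keywords:* Farkas' Lemma; Systems of linear inequalities; Linearly ordered rings; Decidability

## 1. Introduction

Over a linearly ordered field, Farkas' Lemma [11] certifies the unsolvability of
$$\boldsymbol A^T\boldsymbol u=\boldsymbol c,\qquad \boldsymbol u\ge\boldsymbol o \tag{1}$$
by a vector $\boldsymbol x$ with $\boldsymbol{Ax}\le\boldsymbol o$ and $\boldsymbol c^T\boldsymbol x>0$. Bartl and Dubey [3] raised the question of the solvability of (1) over a linearly ordered commutative ring. Under a hypothesis on zero divisors, they proved that, if there is no such $\boldsymbol x$, then (1) becomes solvable after $\boldsymbol c$ is multiplied by a positive scalar $r$; see also [2]. The equation $2u=1$ over $\mathbb Z$ shows that further certificates are needed to remove $r$. They are known for the integers and for certain densely ordered rings [1,17,23].

Our aim is to find the rings that have such an *exact* variant of Farkas' Lemma. We allow certificates of any form, provided that an algorithm can check them. For finitely generated domains of transcendence degree at least four, the answer is geometric (Theorem 1): an exact variant exists under all algebraic orderings iff the non-singular real points of the ring form a bounded set. Thus the coordinate ring of the four-dimensional sphere has an exact variant under each algebraic ordering, whereas that of a four-dimensional hyperboloid has an algebraic ordering with none.

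The positive half is a decision procedure that works in every dimension (Theorem 2). The negative half finds an undecidable problem in *every* finitely generated domain of transcendence degree at least four that has an ordering with an infinitely large element (Theorem 3). We then treat polynomial rings (Theorem 4). We also give an example in which $r=2$ always works, but no algorithm tells whether $r=1$ does (Theorem 5).

## 2. Notation

In this section, we fix the terminology and collect the known facts about effective computation that we need.

Rings are commutative, associative and unital, and *finitely generated* means finitely generated over $\mathbb Z$. Orderings are linear and compatible with the ring operations. We have $0\in\mathbb N$. The *dimension* of a finitely generated domain of characteristic zero is the transcendence degree of its fraction field over $\mathbb Q$.

An element $a$ of an ordered ring is *finite* iff $|a|\le n$ for some $n\in\mathbb N$, and *infinite* otherwise. An ordering is *discrete* iff no element lies strictly between $0$ and $1$. It is *computable* iff the sign of a given polynomial in the generators can be computed. A vector is *positive* iff all its components are. The subscript $I$ denotes projection to the components in a set $I$.

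Let $R$ have a computable ordering. By $\mathrm{LP}(R)$ we mean the problem of deciding, given $\boldsymbol A\in R^{m\times n}$ and $\boldsymbol c\in R^n$, whether (1) has a solution in $R^m$. Every finite system of linear equations and weak inequalities can be written in this form.

We say that $R$ *admits an exact variant of Farkas' Lemma* iff there is a decidable relation between instances and finite strings, called certificates, such that an instance is unsolvable iff it has a certificate. This holds iff $\mathrm{LP}(R)$ is decidable. Indeed, one can search for a solution and a certificate in parallel; conversely, the run of a decision procedure is a certificate.

Order $\mathbb Q(x_1,\dots,x_s)$ *lexicographically*, so that $x_j$ exceeds every element of $\mathbb Q(x_1,\dots,x_{j-1})$. Let $K_s$ be its real closure. In particular, $K_0$ is the field of real algebraic numbers. An ordering of $R$ is *algebraic* iff it is induced by an embedding of $R$ into some $K_s$. Such an ordering of a finitely generated domain has a finite description and is computable.

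We use the following facts.

**(F1)** The field $K_s$ is computable. For $s\ge1$, put $\varepsilon=1/x_s$. Then $K_s$ consists of the Puiseux series in $\varepsilon$ over $K_{s-1}$ that are algebraic over $K_{s-1}(\varepsilon)$. The terms of such a series, and a common denominator of its exponents, can be computed by the Newton–Puiseux method. Its sign is that of its first non-zero coefficient. See [4].

We write $v(a)$ for the least exponent of $\varepsilon$ in $a$, and call it the *value* of $a$. For a vector, $v$ is the minimum of the values of its components.

**(F2)** Let a subring $R\subseteq K_s$ be given by finitely many generators. Its defining relations can be computed. For a system of linear equations with coefficients in $K_s$ and unknowns in $R$, one can decide solvability and compute the solution set as a coset of a finitely generated module. Expanding the coefficients in a basis of their span over the fraction field of $R$ reduces this to linear algebra over $R$, for which see [13,24].

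**(F3)** It is decidable whether a convex subset of $\mathbb R^n$, defined by a first-order formula with integer coefficients, contains an integer point [16].

## 3. A criterion for an exact variant of Farkas' Lemma

In this section, we state the main result and reduce it to two theorems proved below.

Let $R=\mathbb Z[r_1,\dots,r_p]$ be a domain that has at least one ordering. Its *variety* is defined by the polynomial relations among $r_1,\dots,r_p$.

**Theorem 1** (*Compactness Criterion*)**.** *If the dimension of $R$ is at least four, then the following statements are equivalent:*

(A) *The ring $R$ admits an exact variant of Farkas' Lemma under each of its algebraic orderings.*

(B) *No ordering of $R$ has an infinite element.*

(C) *The non-singular real points of the variety of $R$ form a bounded subset of $\mathbb R^p$.*

*In every dimension,* (B) *and* (C) *are equivalent and imply* (A).

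**Remark 1.** Statement (A) is never vacuous. Expanding the elements of $R$ at a non-singular real algebraic point, with local parameters $1/x_1,\dots,1/x_d$, gives an algebraic ordering.

**Remark 2.** Some restriction on the dimension is necessary: $\mathbb Z[x]$ satisfies (A) by Theorem 4, but it does not satisfy (B).

**Proof.** Put $f=r_1^2+\dots+r_p^2$. An ordering has an infinite element iff $f$ is infinite in it. The space of orderings of the fraction field is compact. Hence (B) fails iff, for each $n\in\mathbb N$, some ordering has $f>n$. By the Artin–Lang theorem [6], such an ordering exists iff $f>n$ at some non-singular real point. Thus (B) and (C) are equivalent.

By Theorem 2, (B) implies (A). By Theorem 3, (A) implies (B) in dimension at least four. ∎

## 4. Rings without infinite elements

In this section, we give the decision procedure.

**Theorem 2.** *Let $R$ be a finitely generated domain with an algebraic ordering in which every element is finite. Then $\mathrm{LP}(R)$ is decidable.*

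**Remark 3.** The conclusion passes to $R/\mathfrak a$ for every convex ideal $\mathfrak a$, and so to certain ordered rings with zero divisors. Indeed, the non-negative elements of $R/\mathfrak a$ are the images of those of $R$, and a congruence modulo $\mathfrak a$ is a linear equation with additional unknowns.

We need an effective form of a special case of Chevalley's lemma [8].

**Lemma 1.** *Let $s\in J\subseteq\{1,\dots,s\}$ and $k=\mathbb Q(x_j: j\in J,\ j\ne s)$. Let $\boldsymbol w_1,\dots,\boldsymbol w_n\in K_s^m$ have non-negative values. Let $\Lambda$ and $V$ be their spans over $k[[\varepsilon]]$ and $k((\varepsilon))$, respectively. One can compute $C\in\mathbb N$ such that, for all $\boldsymbol w\in V$ and $q\in\mathbb N$,*
$$v(\boldsymbol w)>C+q\ \Longrightarrow\ \boldsymbol w\in\varepsilon^{q+1}\Lambda. \tag{2}$$

**Proof.** We first compute $\nu=\dim V$. The entries of the vectors lie in $k_1((\varepsilon^{1/e}))$ for some $e$ and some finite extension $k_1$ of $k_0=\mathbb Q(x_1,\dots,x_{s-1})$. Form the matrix with columns $\boldsymbol w_j$. Split each row into several rows by expanding its entries in a basis of $k_1(\varepsilon^{1/e})$ over $k_0(\varepsilon)$. The new entries lie in $k_0((\varepsilon))$. They are linear combinations of conjugates of the old entries, so they are computable elements of $K_s$. The relations among the columns over $k((\varepsilon))$ are unchanged.

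The derivations $\partial/\partial x_j$ with $j\notin J$ act coefficientwise on $k_0((\varepsilon))$, and their common field of constants is $k((\varepsilon))$. On algebraic elements, they are computed by implicit differentiation. Append derivatives of rows until the row space stops growing. This again preserves the relations over $k((\varepsilon))$. The final row space is stable under the derivations, so its reduced echelon basis has constant entries. Its dimension is therefore $\nu$.

The module $\Lambda$ is free of rank $\nu$. Put $\Lambda_C=\{\boldsymbol w\in\Lambda: v(\boldsymbol w)>C\}$. All norms on a finite-dimensional space over the complete field $k((\varepsilon))$ are equivalent, so $\Lambda_C\subseteq\varepsilon\Lambda$ for large $C$. This inclusion holds iff
$$\dim_k\Lambda/(\varepsilon\Lambda+\Lambda_C)=\nu .$$
By (F2), the left-hand side can be computed from the vectors $\varepsilon^i\boldsymbol w_j$, $0\le i\le C$, truncated after the exponent $C$. Hence we find a suitable $C$ by search.

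Finally, for a non-zero $\boldsymbol w\in V$, let $l$ be the greatest integer with $\boldsymbol w\in\varepsilon^l\Lambda$. Then $v(\boldsymbol w)\le C+l$, which gives (2). ∎

**Proof of Theorem 2.** After choosing the support of a solution of (1) and applying (F2), it suffices to solve the following problem. Its vectors need not have entries in $R$, which is what permits an induction.

> $(\mathrm P_s)$ Given finitely many finite elements of $K_s$, generating a ring $R$, and given $\boldsymbol u_0,\boldsymbol d_1,\dots,\boldsymbol d_n\in K_s^m$, put $N=\sum_jR\boldsymbol d_j$. Decide whether $L=\boldsymbol u_0+N$ contains a positive vector.

Let $s=0$. If $R=\mathbb Z$, use (F3). Otherwise $R$ is dense in $\mathbb R$, so we may replace $N$ by its real span and use linear programming over $K_0$. Now let $s\ge1$, and assume that $(\mathrm P_{s-1})$ is decidable.

*Step 1: Choice of coordinates.* Let $F$ be the fraction field of $R$, and let $d$ be its transcendence degree. We arrange that $F$ is a finite extension of $F_J=\mathbb Q(x_j:j\in J)$ for some $J$.

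Each non-zero $a\in K_s$ has a unique exponent $\alpha\in\mathbb Q^s$ such that $a/x^\alpha$ and its inverse are finite. It is computed by iterating (F1). Elements whose exponents are independent modulo those of $F$ are algebraically independent over $F$. Hence the exponents of $F$ form a group of rank at least $s-(s-d)=d$.

By passing to echelon form, we see that there are a set $J$ of size $d$ and positive elements $y_j\in F$, $j\in J$, with the following property: the last non-zero entry of the exponent of $y_j$ is positive and is in position $j$. We find them by search, and put $y_j=x_j$ for $j\notin J$. Each $y_j$ exceeds all elements of $\mathbb Q(y_1,\dots,y_{j-1})$. Thus $y_j\mapsto x_j$ extends to a computable automorphism of $K_s$, which we apply to the data.

Multiplying $L$ by a power of $\varepsilon$, we may also assume that the given vectors have non-negative values. Let $e$ be a common denominator of the exponents of $\varepsilon$ in the data.

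*Step 2: Prescribed values.* Given $\gamma_1,\dots,\gamma_m\in\frac1e\mathbb N$, we decide whether $L$ contains a positive vector with $v(u_i)=\gamma_i$ for all $i$.

The elements of $R$ have non-negative values. Taking the coefficient of $\varepsilon^0$ is a homomorphism $r\mapsto\bar r$ onto a subring $\bar R\subseteq K_{s-1}$ with finite elements only. We compute its kernel $\mathfrak p$ by (F2).

Suppose that $v(u_i)\ge\delta$ throughout a coset $\boldsymbol u'+\sum_jR\boldsymbol d'_j$. The coefficient of $\varepsilon^\delta$ in the $i$th component of $\boldsymbol u'+\sum_jr_j\boldsymbol d'_j$ is then an affine function of the $\bar r_j$, with coefficients in $K_{s-1}$. We solve for its vanishing by (F2), lift the solutions to $R$, and add $\sum_j\mathfrak p\boldsymbol d'_j$.

Repeating this, we find that $\{\boldsymbol u\in L: v(u_i)\ge\gamma_i\text{ for all }i\}$ is either empty or a computed coset of a finitely generated module. In the latter case, take the coefficient of $\varepsilon^{\gamma_i}$ in the $i$th component, for each $i$. This gives a coset of a finitely generated $\bar R$-module, to which we apply $(\mathrm P_{s-1})$.

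It remains to compute a *bound* for $L$: a number $B$ such that, if $L$ contains a positive vector, then it contains one whose components all have values at most $B$.

*Step 3: The case $s\notin J$.* Now $v$ is trivial on $F_J$, hence on $F$. Elements with distinct values are therefore linearly independent over $F$. Let $M$ be the $R$-module generated by all entries of the given vectors. Its non-zero elements take only finitely many values. As in Step 2, compute $\{a\in M:v(a)\ge B\}$ for $B=0,1,\dots$ until it is zero. This $B$ is a bound.

*Step 4: The case $s\in J$, homogeneous problem.* We decide whether $N$ contains a positive vector.

Let the vectors $\boldsymbol w_j$ be the products of $\boldsymbol d_1,\dots,\boldsymbol d_n$ with the elements of a basis of $F$ over $F_J$, scaled by powers of $\varepsilon$ to have non-negative values. Let $\Lambda$ and $V$ be as in Lemma 1, so that $N\subseteq V$. Let $N'\subseteq\Lambda$ be the span of the $\boldsymbol w_j$ over $\mathbb Z[1/x_j:j\in J]$.

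By clearing denominators, $N$ contains a positive vector iff $N'$ does. A positive vector of $\Lambda$ yields a positive vector of $N'$ whose components have the same values: truncate its coefficient series and clear their denominators in $k$. Thus, if one of $N,N',\Lambda,V$ contains a positive vector, then all do. By Step 2 applied to $N'$, it suffices to find a bound for $\Lambda$.

Choose $C$ satisfying (2) for all projections $\Lambda_I$. Take a positive $\boldsymbol w\in\Lambda$ with $\sum_iv(w_i)$ minimal, and suppose that some $v(w_i)$ exceeds $m(C+1)$. By the pigeonhole principle, there is $h\in\mathbb N$ such that no $v(w_i)$ lies in $(h,h+C+1]$ and $I=\{i:v(w_i)>h\}$ is non-empty.

By (2), we have $\boldsymbol w_I=\varepsilon^{h+2}\boldsymbol z_I$ for some $\boldsymbol z\in\Lambda$. Consider $\boldsymbol w+\varepsilon^{h+1}\boldsymbol z$. For $i\in I$, its component is $(1+\varepsilon^{-1})w_i$, which is positive and has a smaller value than $w_i$. The other components keep their first terms. This contradicts minimality, so $m(C+1)$ is a bound for $\Lambda$.

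*Step 5: The case $s\in J$, general problem.* For each non-empty $I$, use Step 4 to decide whether $N_I$ contains a positive vector. If it does, find $\boldsymbol d^I\in N$ that is positive on $I$.

If it does not, apply Lemma 1 to $\Lambda_I+k[[\varepsilon]](\boldsymbol u_0)_I$, obtaining a constant $C_I$. We claim that every positive $\boldsymbol u\in L$ then satisfies $v(\boldsymbol u_I)\le C_I$. Otherwise, writing $\boldsymbol u=\boldsymbol u_0+\boldsymbol d$, we would have
$$(\boldsymbol u_0)_I+\boldsymbol d_I=\varepsilon\bigl(\lambda(\boldsymbol u_0)_I+\boldsymbol z\bigr),\qquad\lambda\in k[[\varepsilon]],\quad\boldsymbol z\in\Lambda_I .$$
Since $1-\varepsilon\lambda$ is invertible, it follows that $(\boldsymbol u_0)_I\in V_I$. Then $V_I$ contains the positive vector $\boldsymbol u_I$, so $N_I$ contains a positive vector too, a contradiction.

As $\varepsilon\in F$, we can find a positive $\pi\in R$ with $v(\pi)>0$. Let $C$ be an integer that is at least $v(\pi)$, all the constants $C_I$, and all the values $v(d^I_i)$ with $i\in I$. Take a positive $\boldsymbol u\in L$ with $\sum_iv(u_i)$ minimal, and suppose that some $v(u_i)$ exceeds $(2m+1)C$. There is $h\ge C$ such that no $v(u_i)$ lies in $(h,h+2C]$ and $I=\{i:v(u_i)>h\}$ is non-empty. By the claim, $\boldsymbol d^I$ exists.

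Choose $q\in\mathbb N$ with $h<qv(\pi)\le h+C$. The vector $\boldsymbol u+\pi^q\boldsymbol d^I\in L$ is positive. Its values on $I$ are at most $h+2C$, and its other values are unchanged. This contradicts minimality, so $(2m+1)C$ is a bound for $L$. ∎

## 5. Rings with infinite elements

In this section, we prove the converse part of Theorem 1.

**Theorem 3.** *Let $R$ be a finitely generated domain of dimension $d\ge3$ that has an ordering with an infinite element. Then $R$ has a computable ordering under which the solvability of systems of two linear inequalities is undecidable. If $d\ge4$, the ordering can be chosen algebraic, and only the constant terms of the inequalities need vary.*

**Remark 4.** We first encode a computation in a subring of $\mathbb Z[x,t]$ (Lemma 2). We then move it to polynomial rings, in a form that survives enlarging the coefficients from $\mathbb Z$ to $K_0$ (Lemma 3). This form lets us place it at infinity on the variety of $R$ (Lemma 4).

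We use Conway's encoding of machines by arithmetic functions [10]. Fix a register machine with an undecidable halting problem that empties its registers before halting [20]. Number its instructions $0,\dots,\sigma-1$, where $0$ means halt and $1$ means start. Encode instruction $j$ with register contents $n_1,n_2,\dots$ by $\sigma\nu+j$, where $\nu=2^{n_1}3^{n_2}\cdots$.

An instruction either multiplies $\nu$ by a prime, or tests divisibility by a prime and divides if possible. Halting does nothing. These rules define $g\colon\mathbb N\to\mathbb N$ with $g(0)=0$ and $g(\sigma)=\sigma$. Let $p$ be $\sigma$ times the product of the primes used. Then
$$g(pn+i)=\alpha_in+\beta_i\qquad(n\in\mathbb N,\ 0\le i<p)$$
with integers $\alpha_i\ge1$ and $\beta_i\ge0$.

The set $E$ of all $n$ whose orbit under $g$ contains $\sigma$ is enumerable and undecidable. Define a linear form $\varphi$ on $\mathbb R[x]$ by $\varphi(x^n)=1$ for $n\in E$ and $\varphi(x^n)=0$ otherwise. Then
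$$\varphi(1)=0,\qquad\varphi(x^\sigma)=1,\qquad\varphi\bigl(x^n-x^{g(n)}\bigr)=0 .$$

Put $S=\mathbb Z[x,t]$, ordered lexicographically with $x=x_1$ and $t=x_2$. The polynomials
$$q_1=t^2,\qquad q_{j+1}=1+q_1\cdots q_j$$
are monic and pairwise comaximal in $\mathbb Z[t^2]$. Fix an integer $\kappa\ge\max(p,\alpha_0,\dots,\alpha_{p-1})$, and put
$$Q=q_1\cdots q_\kappa,\qquad D=\deg Q,\qquad a=Q^2,\qquad\tau=t^{2D-1}.$$
For $f\in\mathbb R[x,t]$, let $\rho(f)\in\mathbb R[x]$ be the coefficient of $\tau$ in the remainder of $f$ modulo $a$.

**Lemma 2.** *There is a ring $T$ with $aS\subseteq T\subseteq S$ such that:*

(i) *For each $n\in E$, some $f\in T$ with $\deg_tf<2D$ has $\rho(f)=x^n-x^\sigma$.*

(ii) *The form $\varphi\rho$ vanishes on the real span of $T$.*

(iii) *There are $X_1,X_2,X_3\in T$ such that $S$ is a finitely generated module over $T'=\mathbb Z[X_1,X_2,X_3]$, and $T'$ has the same fraction field as $S$.*

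**Proof.** For $j\le\kappa$, choose $e_j\in\mathbb Z[t^2]$ of degree less than $D$ that is congruent to $1$ modulo $q_j$ and to $0$ modulo the other $q_l$, $l\le\kappa$. Put
$$X=Qx^{\kappa+1}+\sum_{j=1}^\kappa e_jx^j,\qquad\omega_j=t^{\deg q_j-1}Q/q_j,\qquad\theta_i=x^i\omega_p-x^{\beta_i}\omega_{\alpha_i},$$
and
$$T=\mathbb Z[X]+\sum_{i=0}^{p-1}\mathbb Z[X]\,Q\theta_i+aS .$$
This is a ring because $Q\theta_i\cdot Q\theta_l\in aS$.

Let $h$ be an integer polynomial in one variable. Both $h(X)$ and $a$ are even in $t$, so $\rho(h(X))=0$. Since $X\equiv x^j\pmod{q_j}$, we have $h(X)Q\omega_j\equiv h(x^j)Q\omega_j\pmod a$. Moreover, $Q\omega_j$ is monic of degree $2D-1$. Hence
$$\rho\bigl(h(X)Q\theta_i\bigr)=x^ih(x^p)-x^{\beta_i}h(x^{\alpha_i}).$$
Thus $\rho(T)$ is the group generated by the binomials $x^n-x^{g(n)}$. This proves (ii). Summing along the orbit of $n$ and reducing modulo $a$ proves (i).

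For (iii), notice that $Y=\prod_{j\le\kappa}(x^j-X)^2$ belongs to $aS$. Put $X_1=X$ and $X_2=Y-a$. Consider a valuation ring of $\mathbb Q(x,t)$ containing $X_1$ and $X_2$, and write its valuation multiplicatively as $\|\cdot\|$.

Suppose that $\|t\|>1$. If $\|x\|>1$, then $\|X\|=\|Q\|\|x\|^{\kappa+1}>1$, which is impossible. So $\|x\|\le1$. But then $\|Y\|\le1<\|a\|$, contrary to $\|X_2\|\le1$. Therefore $\|t\|\le1$, whence $\|Y\|\le1$. The definition of $Y$ is a monic equation for $x$ over $\mathbb Z[X,Y]$, so $\|x\|\le1$ as well.

It follows that $S$ is integral over $\mathbb Z[X_1,X_2]$. Finally, $a$, $ax$ and $at$ generate the field $\mathbb Q(x,t)$. Take for $X_3$ an integer combination of them that is a primitive element over $\mathbb Q(X_1,X_2)$. ∎

**Lemma 3.** *Let $r\ge2$ and $z=(z_1,\dots,z_r)$. There are a computable ordering of $K_0[z]$ and a computable sequence, indexed by $n\ge2$, of systems*
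$$-b\le c-\sum_la_lu_l\le b,\qquad a_l,b,c\in\mathbb Z[z], \tag{3}$$
*such that the $n$th system is solvable in $\mathbb Z[z]$ if $n\in E$, and is unsolvable even in $K_0[z]$ if $n\notin E$.*

*If $r\ge3$, the ordering is induced by an embedding into $K_r$, and only $c$ depends on $n$. If $r=2$, the ordering is discrete on $\mathbb Z[z]$.*

**Proof.** *The case $r\ge3$.* Embed $K_0[z]$ into $K_r$ by
$$z_1\mapsto X_1,\qquad z_2\mapsto X_2,\qquad z_3\mapsto X_3+1/x_3,\qquad z_j\mapsto1/x_j\quad(j>3).$$
The images are algebraically independent because $X_1$ and $X_2$ are. Let $\psi\colon K_0[z]\to K_0[x,t]$ be obtained by replacing each $1/x_j$, $j\ge3$, by zero. Then $\psi(f)>0$ implies $f>0$, so $\psi$ preserves weak inequalities.

By Lemma 2(iii), we have $T=\sum_lT'w_l$ for finitely many $w_l$, and there is a positive $\zeta\in T'$ with $\zeta S\subseteq T'$. Choose $a_l,b,c\in\mathbb Z[z]$ with
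$$\psi(a_l)=\zeta w_l,\qquad\psi(b)=\zeta\tau,\qquad\psi(c)=\zeta(x^n-x^\sigma)\tau .$$
The polynomial $c$ is found from $n$ by search.

If $n\in E$, take $f$ from Lemma 2(i) and write $f=\sum_l\psi(u_l)w_l$ with $u_l\in\mathbb Z[z]$. The polynomial $(x^n-x^\sigma)\tau-f$ has $t$-degree less than $2D-1$. Hence the inequalities (3) hold strictly after applying $\psi$, and so they hold.

Conversely, a solution in $K_0[z]$ gives an $f$ in the real span of $T$ with $|(x^n-x^\sigma)\tau-f|\le\tau$. Then $\deg_tf<2D$ and $\rho(f)=x^n-x^\sigma+\lambda$ for a constant $\lambda$. Lemma 2(ii) gives $\varphi(x^n)=1$, that is, $n\in E$.

*The case $r=2$.* Write $z=(x,y)$, and regard the $q_j$ as polynomials in $x$. We construct key polynomials in the sense of MacLane [18]. Start with $f_0=x$, $f_1=y$ and $\delta_0=1$.

For $k\ge1$, put $M_k=\deg(q_1\cdots q_{k+1})$. Choose a prime $m_k$ so large that
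$$\delta_k=(M_k+\delta_{k-1})/m_k$$
is less than every positive element of the cyclic group generated by $\delta_0,\dots,\delta_{k-1}$. Then $\delta_k<\delta_{k-1}$, and $\delta_k$ has order $m_k$ modulo that group. Define
$$f_{k+1}=f_k^{m_k}-x^{M_k}f_{k-1}+l_k(x). \tag{4}$$
Here $l_k\in\mathbb Z[x]$ has degree less than $M_k$ and is chosen by the Chinese remainder theorem as follows. For each $1\le n\le k+1$, we require $f_{k+1}(x,0)\equiv x\pmod{q_n}$ if $n$ appears within $k$ steps of a fixed enumeration of $E$, and $f_{k+1}(x,0)\equiv0\pmod{q_n}$ otherwise.

For $k\ge1$, the polynomial $f_k$ is monic in $y$ of degree $m_1\cdots m_{k-1}$. Hence the *standard monomials* $\prod_kf_k^{i_k}$, with $i_k<m_k$ for $k\ge1$, form a basis both of $\mathbb Z[x,y]$ and of $K_0[x,y]$. Their weights $\sum_ki_k\delta_k$ are distinct. Call a polynomial positive iff the coefficient of its heaviest standard monomial is positive.

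To see that this is a ring ordering, use (4) to replace $f_k^{m_k}$ by $x^{M_k}f_{k-1}+f_{k+1}-l_k(x)$. The first term has the same weight, and the other terms are lighter. The rewriting terminates, since each term has either smaller $y$-degree, or equal $y$-degree and fewer factors. Thus every monomial in the $f_k$ equals a standard monomial of the same weight plus lighter terms. So leading coefficients multiply. The ordering is computable, and it is discrete on $\mathbb Z[x,y]$.

The $n$th system is
$$-f_n\le x-yu_1-q_n(x)u_2\le f_n .$$
If $n\in E$, then $f_k\equiv x$ modulo the ideal $(y,q_n)$ for large $k$, and $0<f_k<f_n$. This gives a solution.

If $n\notin E$, then $f_k\in(y,q_n)$ for all $k\ge n$. A polynomial between $-f_n$ and $f_n$ involves only standard monomials of weight at most $\delta_n$, hence only those $f_k$ with $k\ge n$. It is therefore congruent to a constant modulo $(y,q_n)$. The polynomial $x$ is not, because $\deg q_n\ge2$. ∎

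**Lemma 4.** *Let $R$ be as in Theorem 3, and let $z=(z_1,\dots,z_{d-1})$. There is an embedding $R\to K_0[z]((\varepsilon))$ whose image contains $\mathbb Z[z]$ and consists of series that are algebraic over $\mathbb Q(z,\varepsilon)$ and have computable coefficients.*

**Proof.** Let $t\in R$ be positive and infinite in some ordering. Extend it to a transcendence basis $t,y_1,\dots,y_{d-1}\in R$. Choose a primitive element $\theta$ of the fraction field over $\mathbb Q(t,y)$ whose monic minimal polynomial $\Phi$ lies in $\mathbb Q[t,y][\Theta]$. Choose a non-zero multiple $\Delta\in\mathbb Q[t,y]$ of its discriminant such that $R\subseteq\mathbb Q[t,y,\theta,1/\Delta]$.

The system $\Phi=0$, $\Delta\ne0$, in the unknowns $y,\Theta$, is solvable in an ordered extension of $\mathbb Q(t)$. By Tarski's transfer principle, it has a solution $(\eta,\theta_0)$ in the real closure of $\mathbb Q(t)$. This solution lies in $K_0((\varepsilon))$, where $t=\varepsilon^{-e}$ for some $e\ge1$.

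Let $G_i\in\mathbb Z[t,Y]$ be a minimal polynomial of $\eta_i$ over $\mathbb Q(t)$, with denominators cleared. The root $\eta_i$ is simple. For large $M$, Hensel's lemma in $K_0[z][[\varepsilon]]$, applied after rescaling $Y-\eta_i$ by a power of $\varepsilon$, gives $\tilde y_i\in K_0[z]((\varepsilon))$ with
$$t^MG_i(t,\tilde y_i)=z_i .$$
The values of $\tilde y_i-\eta_i$ tend to infinity with $M$. The root $\theta_0$ is simple too, so for large $M$ the same lemma gives $\tilde\theta\in K_0[z]((\varepsilon))$ with $\Phi(t,\tilde y,\tilde\theta)=0$. Also, $\Delta(t,\tilde y)$ has the same first term as $\Delta(t,\eta)$, and is therefore a unit.

We obtain a homomorphism $\mathbb Q[t,y,\theta,1/\Delta]\to K_0[z]((\varepsilon))$. It maps $t^MG_i(t,y_i)\in R$ to $z_i$. Its image contains the $d$ algebraically independent elements $t,z_1,\dots,z_{d-1}$. Hence it is injective, and its image is algebraic over $\mathbb Q(t,z)$. Hensel iteration computes the coefficients. ∎

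**Proof of Theorem 3.** Order $K_0[z]$ by Lemma 3 with $r=d-1$. Order $K_0[z]((\varepsilon))$ by the sign of the first non-zero coefficient, and order $R$ by Lemma 4. Equality in $R$ is decidable, and the first non-zero coefficient of a non-zero element can be found. So the ordering is computable. If $d\ge4$, then $K_0[z]\subseteq K_{d-1}$, and the image of $R$ lies in $K_d$ by (F1).

If $n\in E$, the $n$th system (3) is solvable in $\mathbb Z[z]\subseteq R$.

Conversely, let it have a solution $(u_l)$ in $R$. The series $c-\sum_la_lu_l$ lies between $-b$ and $b$. It therefore has no negative powers of $\varepsilon$, and its coefficient of $\varepsilon^0$ lies between $-b$ and $b$ too. Taking this coefficient is a $\mathbb Z[z]$-linear operation. Hence the coefficients of $\varepsilon^0$ in the $u_l$ solve (3) in $K_0[z]$, and $n\in E$. ∎

## 6. Polynomial rings and the scaling factor

In this section, we consider two cases close to ordinary integer programming.

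**Theorem 4.** *The ring $\mathbb Z[x_1,\dots,x_n]$ admits an exact variant of Farkas' Lemma under every computable ordering iff $n\le1$. For $n=2$, it fails to do so under a discrete computable ordering, and for $n\ge3$ under an algebraic one. Under the lexicographic ordering, it admits an exact variant for every $n$.*

**Proof.** The negative statements follow from Lemma 3. For the positive ones, it again suffices to decide whether a coset $L=\boldsymbol u_0+N\subseteq R^m$ contains a positive vector.

For the lexicographic ordering, use induction on $n$, and on $m$ for fixed $n$. The case $n=0$ is integer programming. Apply Stiemke's form of Farkas' Lemma over the fraction field and clear denominators. Either $N$ contains a non-zero $\boldsymbol d\ge\boldsymbol o$, or some positive $\boldsymbol y\in R^m$ is orthogonal to $N$. We find one of these by search.

In the first case, we may delete the components in the support of $\boldsymbol d$, because adding a large multiple of $\boldsymbol d$ makes them positive.

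In the second case, discreteness gives $u_i\le\boldsymbol y^T\boldsymbol u=\boldsymbol y^T\boldsymbol u_0$ for every positive $\boldsymbol u\in L$. This bounds the degrees of the $u_i$ in $x_n$. For each of the finitely many choices of degrees $D_i$, the vectors of $L$ with $\deg_{x_n}u_i\le D_i$ form either the empty set or a coset of a finitely generated $\mathbb Z[x_1,\dots,x_{n-1}]$-module. It is computed by a Gröbner basis over $\mathbb Z$ for a term order refining the degree in $x_n$. Asking that the coefficients of $x_n^{D_i}$ be positive is the same problem in $n-1$ variables.

Now consider any computable ordering of $\mathbb Z[x]$. If $x$ is infinite, the ordering is lexicographic in $x$ or in $-x$. Otherwise, $x$ is infinitely close to a real number $\xi$. If $\xi$ is algebraic, the ordering is induced by $x\mapsto\xi\pm1/x_1$, and Theorem 2 applies. If $\xi$ is transcendental, the ring is the dense subring $\mathbb Z[\xi]$ of $\mathbb R$. We may then replace $N$ by its real span and use Fourier–Motzkin elimination over $\mathbb Q(\xi)$. ∎

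By (F2), a single equation in one non-negative unknown is decidable under every algebraic ordering. Two unknowns already suffice for undecidability.

**Theorem 5.** *There are a finitely generated subring $R$ of the lexicographically ordered ring $\mathbb Z[x,t]$, a positive $a\in R$, and a computable sequence of positive elements $c_n\in R$ such that*
$$au+(a+1)w=rc_n,\qquad u,w\in R,\quad u,w\ge0, \tag{5}$$
*is solvable for every $n$ when $r=2$, while its solvability for $r=1$ is undecidable.*

**Remark 5.** These instances satisfy the Farkas condition, since all their coefficients are positive. Thus the least scaling factor in the lemma of [3] is not computable, even when it is known to be $1$ or $2$.

**Proof.** In the notation of Section 5, put $R=T+2QS$. This ring is finitely generated because it is a submodule of $S$ over the Noetherian ring $T'$. By Lemma 2(ii), the form $\varphi\rho$ takes even values on $R$. Put
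$$H=(x^n-x^\sigma+1)\tau+2a\tau,\qquad c_n=aH .$$
The system (5) is solvable iff some $z\in S$ satisfies
$$rH-z\in R,\qquad0\le(a+1)z\le rH. \tag{6}$$
Indeed, given $z$, take $w=az$ and $u=rH-(a+1)z$. Given $u$ and $w$, take $z=rH-u-w$.

For $r=2$, take $z=2(x^n-x^\sigma+1)\tau-2(x^n-x^\sigma)Qt^{D-1}$. Its leading term is $2\tau$, and that of $2H$ is $4t^{4D-1}$, so (6) holds.

Let $r=1$. If $n\in E$, take $z=(x^n-x^\sigma+1)\tau-f$, with $f$ from Lemma 2(i). Its leading term is $\tau$, so (6) holds.

Conversely, the inequalities in (6) force $\deg_tz<2D$ and $\rho(z)\in\{0,1,2\}$. Hence $\varphi\rho(H-z)=\varphi(x^n)-1$. This number must be even, so $n\in E$. ∎

## 7. Concluding remarks

We close by comparing the results with earlier work.

Chih [9] showed that strong duality in its usual form fails over every ordered ring that is not a division ring. This leaves room for other certificates. Lasserre [17] gives a criterion over $\mathbb Z$ in terms of polynomial identities. Scowcroft [23] uses congruence inequalities over $\mathbb Z$ and certain densely ordered rings. Abdi, Cornuéjols, Guenin and Tunçel [1] treat rational polyhedra and dense subgroups of $\mathbb R$; our density arguments are the simplest case of theirs. Theorem 2 allows any finite number of levels of infinitesimals, with arbitrary algebraic relations among the generators. Theorems 3–5 exclude every algorithmically checkable form of certificate for the orderings constructed there.

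The lexicographic case of Theorem 4 is related to the base-$t$ method of parametric Presburger arithmetic [7,19], where the parameter and the unknowns are integers. Undecidability is known for Presburger arithmetic with irrational scalars [15], and multiplication on an initial segment can be defined in some discretely ordered modules [14]. Those constructions use alternating quantifiers, whereas ours concern the solvability of a single linear system. Narendran's undecidability theorem [21] concerns polynomials with non-negative coefficients, which define only a partial ordering.

Lemma 2 combines Conway's functions with the gluing of curves, for which see [12]. Substitutions $h(x)\mapsto h(x^j)$ were used to express the Collatz problem in [5]. Finitely generated subalgebras whose leading monomials are not finitely generated go back to [22].

Two limitations remain. The certificates supplied by Theorem 2 are runs of an algorithm; we give neither a closed dual form for them nor a bound on their size. We also do not determine which unbounded varieties of dimension two or three satisfy statement (A). In dimension three, Theorem 3 provides a computable ordering without certificates in every unbounded case, and Theorem 4 provides an algebraic one for the polynomial ring.
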